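# Online Learning with a Time Horizon Hidden from the Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the *adversary* in online learning depends on knowing the time horizon. Luo and Schapire showed that, for Hedge with basis vector losses, the minimax regret under a random horizon equals the average of the fixed-horizon minimax regrets. They also found a loss space where the two differ slightly. We show that any such gap comes entirely from the adversary's ignorance, and we study how large it can be. In every online convex game with horizon at most $n$, the ratio of the two quantities is at most $1+\ln n$. For every regret rate $T^\alpha$ with $0<\alpha<1$, it is $\Theta(\log n)$ in one fixed game with bounded quadratic losses. For Hedge with $N$ actions and an arbitrary loss space, the largest ratio is at least $N-1$ and at most $O(N\log^2N)$, however long the game lasts. The upper bound comes from a new construction of one adversary that serves all horizons at once.

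## 1 Introduction

A minimax lower bound in online learning usually fixes the number of rounds $T$ and then builds an adversary for that number. We study whether a single adversary can work for every $T$.

The corresponding question for the learner is classical. Let $V(T)$ be the minimax regret for horizon $T$. If $V(T)$ grows like a power of $T$, the doubling trick (Cesa-Bianchi et al., 1997) gives one algorithm with regret $O(V(T))$ at all times. The adversary cannot restart in the same way. If its first phase favors one action and its second phase favors another, the learner can follow both and beat every fixed action.

Our starting point is a theorem of Luo and Schapire (2014). Suppose $T$ is drawn from a known distribution $Q$ and hidden from both players, and let $V_Q$ be the minimax expected regret. For Hedge with basis vector losses they proved

$$V_Q=\mathbb E_{T\sim Q}[V(T)].\tag{1}$$

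They also exhibited a position, in a game with another loss space, where the two sides differ by $1/36$. How badly can Eq. (1) fail?

We first show that the ratio of the two sides, maximized over $Q$, is exactly the factor lost by the best adversary that ignores the horizon. This factor is bounded by an absolute constant in symmetric linear games, which include the standard examples.

We then show that it is unbounded in general. For horizons up to $n$, its largest possible order is $\log n$. This order occurs in a game where follow the leader is within a constant of minimax optimal at every time. Thus the learner may have almost no use for the horizon while the adversary depends on it heavily.

Our main result concerns Hedge with $N$ actions and an arbitrary loss space. Here the factor can be arbitrarily close to $N-1$, and it never exceeds $O(N\log^2N)$. The upper bound has no additive term and no dependence on the sizes of the losses. We leave open whether the factor $\log^2N$ can be removed.

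Section 2 defines the games, and Section 3 characterizes their value under a random horizon. Section 4 gives the logarithmic bound and both lower bounds. Section 5 constructs the adversary for $N$ actions. The remaining proofs are in the appendices.

**Related work.** Most work on unknown horizons concerns the learner. For example, Harvey et al. (2020) found the optimal anytime regret for two experts.

The closest work to ours treats the loss space $[0,1]^N$ with a geometric horizon. Gravin et al. (2016) observed there that revealing the horizon does not help the learner but might help the adversary. Calder and Drenska (2026, Remark 2.12) record that Eq. (1) holds in the continuum limit of this game for $N\le5$. They show that it also holds to leading order as $N\to\infty$. Exact equality for $N\ge6$ is open, and we do not address it. We know of no earlier bound on the gap over general games or loss spaces.

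In statistical learning, lower bounds that use one distribution for many sample sizes were studied by Antos and Lugosi (1998). Their failure is known as superefficiency (Brown et al., 1997). Gofer and Mansour (2012) and Guzmán et al. (2021) lower bound the regret of particular families of algorithms on every sequence. Our adversaries must instead succeed against every algorithm.

## 2 Repeated Games

Let $S$ be a compact convex set, and let $\mathcal F$ be a uniformly bounded set of continuous convex functions on $S$. On round $t$ the learner picks $x_t\in S$, and the adversary then reveals $f_t\in\mathcal F$. In the *Hedge setting*, $S$ is the simplex over $N$ actions and $f_t(x)=x\cdot Z_t$, where $Z_t$ belongs to a loss space $\mathbf{LS}\subseteq[0,1]^N$.

All measures on $\mathcal F$ below are nonnegative and finitely supported. We write $|\mu|$ for the mass of $\mu$ and $\delta_f$ for a point mass. The function

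$$\Phi(\mu)=\min_{x\in S}\sum_f\mu(f)f(x)$$

is concave and positively homogeneous, hence superadditive. With $M_T=\sum_{t\le T}\delta_{f_t}$, the regret is $\mathbf{Reg}_T=\sum_{t\le T}f_t(x_t)-\Phi(M_T)$. For a distribution $Q$ on $[n]=\{1,\dots,n\}$, define

$$V(T)=\inf_{\mathbf{Alg}}\sup_{f_{1:T}}\mathbf{Reg}_T,\qquad V_Q=\inf_{\mathbf{Alg}}\sup_{f_{1:n}}\mathbb E_{T\sim Q}[\mathbf{Reg}_T].$$

We assume $V(1)>0$, since otherwise $V$ vanishes identically by Lemma 1 below. The quantity we study is

$$\rho_n=\sup_{Q\text{ on }[n]}\frac{\mathbb E_{T\sim Q}[V(T)]}{V_Q}.$$

A *randomized adversary* $\mathcal A$ draws $f_t$ from a distribution $p_t$ that may depend on $f_{1:t-1}$. The best reply has conditional expected loss $\Phi(p_t)$ on round $t$. So the regret that $\mathcal A$ forces at time $T$ is

$$B_T(\mathcal A)=\inf_{\mathbf{Alg}}\mathbb E[\mathbf{Reg}_T]=\mathbb E\Big[\sum_{t\le T}\Phi(p_t)-\Phi(M_T)\Big].$$

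The first expression shows that $B_T$ is concave: a mixture of adversaries forces at least the average of what they force separately.

## 3 Minimax Value for a Random Horizon

Our first result is a weighted form of the duality of Abernethy et al. (2009).

**Theorem 1.** *For every $Q$ on $[n]$, we have $V_Q=\sup_{\mathcal A}\mathbb E_{T\sim Q}[B_T(\mathcal A)]$. The value $V_Q$ is unchanged if the learner may use a different algorithm for each $T$. Moreover,*

$$\frac1{\rho_n}=\sup_{\mathcal A}\ \min_{T\le n}\frac{B_T(\mathcal A)}{V(T)}.\tag{2}$$

In particular, $V(T)=\sup_{\mathcal A}B_T(\mathcal A)$ and $\rho_n\ge1$. Eq. (1) holds for basis vector losses because the uniformly random adversary is optimal at every horizon.

We will use two general facts. The second is the dual form of Lemma 1 of Luo and Schapire (2014).

**Lemma 1.** *(a) If $p_{t+1}=M_t/t$, then $B_{t+1}(\mathcal A)\ge B_t(\mathcal A)$.*

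*(b) For every $\mathcal A$ and $t\le s$, we have $B_s(\mathcal A)\le B_t(\mathcal A)+V(s-t)$.*

*Consequently, $V$ is nondecreasing and subadditive.*

Under symmetry, restarts do work for the adversary.

**Proposition 1.** *If $\mathcal F$ consists of linear functions and $\mathcal F=-\mathcal F$, then $\rho_n\le8$ for all $n$.*

This covers linear losses from a norm ball. It also covers Hedge with $\mathbf{LS}=[0,1]^N$, after subtracting $1/2$ from all losses.

## 4 Hiding the Horizon from the Adversary

We now drop symmetry, and consider in turn a bound on the horizon and a bound on the number of actions.

### 4.1 Bounded Horizon

By Lemma 1, an adversary can guess a horizon, play optimally for it, and then preserve the regret by resampling its own past. Randomizing the guess, as in one-way trading (El-Yaniv et al., 2001), gives the following bound.

**Theorem 2.** *In every game, $\rho_n\le1+\ln\big(V(n)/V(1)\big)\le1+\ln n$.*

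Guessing cannot be improved in general by more than a constant factor.

**Theorem 3.** *For every $\alpha\in(0,1)$ there is a game with quadratic losses in $[0,6]$ and $V(T)=\Theta(T^\alpha)$ that has the following property. For some $\gamma,C>0$, all large $n$, and every loss sequence, follow the leader satisfies*

$$\sum_{n^{1-\gamma}\le T\le n}\frac{\mathbf{Reg}_T}{T^{1+\alpha}}\le C.\tag{3}$$

*Consequently, $\rho_n=\Theta(\log n)$.*

With $V(T)$ in place of $\mathbf{Reg}_T$, the sum would have order $\log n$. So every horizon has a hard sequence, but each sequence is hard on only a bounded number of the scales in this range.

The game is infinite-dimensional and has one block of coordinates for each scale. Playing in one block adds curvature to all the others, which makes them easy to learn later.

### 4.2 Bounded Number of Actions

In the Hedge setting, each additional action can create a new horizon that is incompatible with the others.

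**Theorem 4.** *For every $N\ge2$ and $\varepsilon>0$, there are a loss space of $N$ vectors in $[0,1]^N$ and an integer $n$ such that $\rho_n\ge N-1-\varepsilon$.*

## 5 A General Horizon-Free Adversary

We next show that Theorem 4 is nearly tight.

**Theorem 5.** *There is an absolute constant $C$ such that $\rho_n\le CN\ln^2N$ for every $N\ge2$, every $\mathbf{LS}\subseteq[0,1]^N$, and every $n$. If $\mathbf{LS}$ is finite, one adversary satisfies $B_T(\mathcal A)\ge V(T)/(CN\ln^2N)$ for all $T\ge1$.*

Our adversary picks one action at random and keeps it optimal in expectation forever. The difficulty is that early rounds may put that action's rivals far behind, after which their fluctuations cause no regret. Lemma 5 shows how to find rivals that are still close.

### 5.1 The Scale of the Game

It suffices to treat finite $\mathbf{LS}$, because nearly optimal adversaries for the horizons $1,\dots,n$ use only finitely many loss vectors. We also delete any action that is optimal for no distribution on $\mathbf{LS}$, which does not change $\Phi$.

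Write $\mu[h]=\sum_z\mu(z)h(z)$, and regard $z_a$ as a function of $z\in\mathbf{LS}$. Let $Y_a=z_a-\min_jz_j$. Let

$$C_a=\{\mu:\mu[z_a]=\Phi(\mu)\}$$

be the closed convex cone on which action $a$ is optimal. If $\mathcal A$ always plays $p_t\in C_a$, then

$$B_T(\mathcal A)=\mathbb E[h_a(M_T)]\ge0,\qquad\text{where } h_a(\mu)=\max_j\mu[z_a-z_j].\tag{4}$$

With $p$ ranging over probability distributions, define

$$G(\tau)=\max_{a,j}\max_{p\in C_a}p\big[\min\{(z_a-z_j)^+,\tau\}^2\big],\qquad R_a(\tau)=\max_{p\in C_a}p\big[(Y_a-\tau)^+\big],$$

and let $R=\sum_aR_a$. These functions are continuous. The function $G$ is nondecreasing with $G(\tau)\le\tau^2$, while $G(\tau)/\tau^2$ and $R(\tau)$ are nonincreasing. Since $\max_aR_a(0)=V(1)>0$, we have $R(0)>0$ and $G(\tau)>0$ for $\tau>0$.

Set $\tau_0=0$. For $t\ge1$, let $\tau_t$ be the least $\tau>0$ such that

$$G(\tau)\le\frac{\tau^2}{8t}\quad\text{and}\quad R(\tau)\le\frac{\tau}{8t}.\tag{5}$$

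At least one of these inequalities is an equality at $\tau_t$. The sequence $\tau_t$ is nondecreasing and unbounded.

For $x\ge0$ we have $\min\{x,10\tau\}^2\le\min\{x,\tau\}^2+20\tau(x-\tau)^+$. This gives $G(10\tau_t)\le21\tau_t^2/(8t)$, and hence

$$\tau_{4t}\le10\tau_t.\tag{6}$$

The next two lemmas are proved in Appendix E.

**Lemma 2.** *$V(T)\le(\ln N+4)\,\tau_T$.*

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be independent with law $q$, let $q[D]=0$, and put $W=\mathbb E|\sum_tD(Z_t)|$. Then for every function $g$,*

$$m\,q[gD]\le6W\Big(\|g\|_\infty+\sqrt{m\,q[g^2]}\Big).$$

Given $T$, let $\bar T$ be the power of two with $\bar T/2\le T<\bar T$. We build two families of adversaries, one for each inequality in Eq. (5) that may be tight at $\tau_{\bar T}$.

### 5.2 Rare Large Losses

The adversary $\mathcal R_a$ makes independent draws. For each power of two $s\ge2$, on rounds $s/4<t\le s/2$ it uses a distribution in $C_a$ that attains $R_a(\tau_s)$.

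**Lemma 4.** *Let $\tau=\tau_{\bar T}$. If $R(\tau)=\tau/(8\bar T)$, then $\sum_aB_T(\mathcal R_a)\ge\tau/256$.*

*Proof.* Take any measure $\mu$ of mass $T-1$ and any $z$ with $Y_a(z)>\tau$. Let $b$ be optimal for $\mu+\delta_z/2$. By the definition of $G$,

$$\tfrac12\min\{Y_b(z),\tau\}^2\le TG(\tau)\le\tau^2/8.$$

Thus $Y_b(z)\le\tau/2$, and so $z_a-z_b\ge Y_a(z)/2$. Therefore

$$h_a(\mu+\delta_z)\ge(\mu+\delta_z/2)[z_a-z_b]+\tfrac12(z_a-z_b)\ge Y_a(z)/4.\tag{7}$$

Consider the $m\ge\bar T/4$ rounds in $(\bar T/4,\bar T/2]$. Mark each one independently with probability $(Y_a-\tau)^+/Y_a$, evaluated at its loss vector, where $0/0=0$. Each round is marked with probability at most $R_a(\tau)/\tau\le1/(8\bar T)$. Also $\mathbb E[Y_a\mathbf 1\{\text{marked}\}]=R_a(\tau)$.

Condition on round $t$ being the only marked round, and on its loss vector. The other $T-1$ rounds have a conditional mean measure of mass $T-1$. Since $h_a$ is convex, Eq. (7) lower bounds the conditional expectation of $h_a(M_T)$. Summing over these disjoint events gives

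$$B_T(\mathcal R_a)\ge m\Big(1-\frac1{8\bar T}\Big)^{m-1}\frac{R_a(\tau)}4\ge\frac{\bar TR_a(\tau)}{32}.$$

Now sum over $a$. ∎

### 5.3 Fluctuations

Call an integer $k$ a *level* if $4^k\le\max_\tau G(\tau)$. For each level, let $\theta_k$ be the least $\tau$ with $G(\tau)=4^k$. The properties of $G$ give $\theta_k\ge2^k$ and $\theta_k\ge2\theta_{k-1}$.

In the next lemma, $\nu_b$ represents the past play of an adversary committed to action $b$.

**Lemma 5.** *Let $k$ be a level, and let $t\ge0$ satisfy $\tau_t\le\theta_{k-1}/(8N)$. For each action $b$, let $\nu_b\in C_b$ have mass $t$. Then there is a set $H$ of actions, and for each $b\in H$ there are*

- *an action $b'$ and a distribution $q_b\in C_b\cap C_{b'}$, and*
- *a function $g_b$ with $0\le g_b\le2\theta_k$ and $q_b[g_b^2]\le2\cdot4^k$,*

*such that the differences $D_b=z_b-z_{b'}$ satisfy*

$$\sum_{b\in H}q_b[g_bD_b]\ge\frac38\,4^k\qquad\text{and}\qquad\sum_{b\in H}\nu_b[-D_b]\le\frac{N\tau_t}2.\tag{8}$$

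*Proof.* Let $(a,j,p)$ attain $G(\theta_k)$. Put

$$X=z_a-z_j,\qquad u=\min\{X,\theta_k\}\,\mathbf 1\{X\ge\theta_{k-1}\},\qquad\sigma^2=p[u^2].$$

The outcomes with $X<\theta_{k-1}$ contribute at most $4^{k-1}$ to $G(\theta_k)$, so $\frac344^k\le\sigma^2\le4^k$. The measure $v(z)=u(z)p(z)$ satisfies

$$v[X]\ge\sigma^2,\qquad|v|\le\sigma^2/\theta_{k-1},\qquad|v|\le\sigma\le2\theta_{k-1}.\tag{9}$$

We walk through the cones, starting from $(b,\mu)=(a,p)$ and maintaining $\mu\in C_b$. If $v\in C_b$, stop. Otherwise let

$$\mu_b=\mu+\frac{\nu_b}{Nt}+s_bv,$$

where $s_b\ge0$ is the largest number for which $\mu_b\in C_b$. The middle term is omitted if $t=0$. By maximality, some action $b'$ has $\mu_b\in C_{b'}$ and $\beta_b:=v[z_b-z_{b'}]>0$. Continue from $(b',\mu_b)$.

The value $v[z_b]$ strictly decreases along the walk, so no action is visited twice. Moreover,

$$\sum_b\beta_b=v[z_a]-\Phi(v)\ge\sigma^2.$$

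Let $H$ consist of the visited actions with $\beta_b\ge\sigma^2/(2N)$. Then $\sum_{b\in H}\beta_b\ge\sigma^2/2$.

Let $S_b\ge s_b$ be the total coefficient of $v$ accumulated in $\mu_b$. We have

$$\mu_b\ge(1+S_bu)p,\qquad|\mu_b|\le2+S_b|v|.$$

Set $q_b=\mu_b/|\mu_b|$. Wherever $u>0$, Eq. (9) gives $u\ge|v|/2$, and hence $q_b\ge p/2$. Define $g_b=v/q_b$ on the support of $v$, and $g_b=0$ elsewhere. Then

$$g_b\le2u,\qquad q_b[g_b^2]=v[g_b]\le2\sigma^2,\qquad q_b[g_bD_b]=\beta_b.$$

This proves everything except the second part of Eq. (8).

That part is trivial if $t=0$, so let $t\ge1$ and $b\in H$. In the step that leaves $b$, we have $\mu[D_b]\le0$ and $\mu_b[D_b]=0$. Hence

$$\nu_b[-D_b]\le Nt\,S_b\beta_b.\tag{10}$$

Since $\mu_b\in C_b$ and $\mu_b\ge S_bv$, we also have

$$S_b(\beta_b-\tau_t|v|)\le\mu_b[(Y_b-\tau_t)^+]\le(2+S_b|v|)R_b(\tau_t).$$

Here $R_b(\tau_t)\le\tau_t$ by Eq. (5), and $\tau_t|v|\le\sigma^2/(8N)\le\beta_b/4$ by Eq. (9). It follows that $S_b\beta_b\le4R_b(\tau_t)$. Summing Eq. (10) over $H$ now gives at most $4NtR(\tau_t)\le N\tau_t/2$. ∎

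*Proof of Theorem 5.* Put $K=10^5N$ and $\ell=2+\lceil\log_2K\rceil$. For a level $k$, let $t_k$ be the largest $t\ge0$ with $\tau_t\le\theta_{k-1}/K$. Above the highest level, set $t_k=\infty$. These times are nondecreasing in $k$, and they vanish for all sufficiently negative $k$.

For each residue $r$ modulo $\ell$, we define adversaries $\mathcal G_{b,r}$ simultaneously for all $b$. They make independent draws from distributions in $C_b$, chosen by induction over the levels $k\equiv r$. Let $\nu_b$ be the sum of the first $t_k$ distributions used by $\mathcal G_{b,r}$, and apply Lemma 5 with $t=t_k$. On rounds $t_k<t\le t_{k+\ell}$, the adversary $\mathcal G_{b,r}$ uses $q_b$ if $b\in H$, and any distribution in $C_b$ otherwise.

Fix $T$, let $\tau=\tau_{\bar T}$, and suppose $G(\tau)=\tau^2/(8\bar T)$. Choose the level $k$ with $4^k\le G(\tau)<4^{k+1}$, and let $r$ be its residue. Then $\theta_k\le\tau$.

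We claim that $t_k<\bar T/4$ and $T\le t_{k+\ell}$. If the first inequality failed, Eq. (6) would give $\tau\le10\tau_{t_k}<\theta_k$. The second is trivial if $k+\ell$ is not a level. Otherwise it follows from

$$\tau_T\le\tau<\theta_{k+1}\le2^{2-\ell}\theta_{k+\ell-1}\le\theta_{k+\ell-1}/K.$$

So for $b\in H$, the last $m=T-t_k\in[\bar T/4,\bar T]$ rounds of $\mathcal G_{b,r}$ are drawn from $q_b$. Let $W_b$ be the expected absolute value of the sum of $D_b$ over these rounds. Since $q_b[D_b]=0$, Eq. (4) and Jensen's inequality over the first $t_k$ rounds give

$$B_T(\mathcal G_{b,r})\ge\mathbb E\big[(M_T[D_b])^+\big]\ge\tfrac12W_b-\nu_b[-D_b].$$

We have $\|g_b\|_\infty\le2\tau$ and $m\,q_b[g_b^2]\le2\bar TG(\tau)=\tau^2/4$. Lemma 3 and Eq. (8) therefore yield

$$\sum_{b\in H}W_b\ge\frac m{15\tau}\cdot\frac38\,4^k\ge\frac{\bar T}{60\tau}\cdot\frac{3G(\tau)}{32}=\frac\tau{5120}.$$

The second sum in Eq. (8) is at most $N\tau/(2K)$. Consequently,

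$$\sum_bB_T(\mathcal G_{b,r})\ge\frac\tau{10240}-\frac\tau{2\cdot10^5}\ge\frac\tau{11000}.\tag{11}$$

Finally, let $\mathcal A$ follow a uniformly chosen $\mathcal R_a$ with probability $1/2$, and a uniformly chosen $\mathcal G_{b,r}$ otherwise. Every component has $B_T\ge0$ by Eq. (4). For every $T$, either Lemma 4 or Eq. (11) applies. Concavity of $B_T$ and Lemma 2 give

$$B_T(\mathcal A)\ge\frac{\tau_{\bar T}}{22000N\ell}\ge\frac{V(T)}{22000N\ell(\ln N+4)}.$$

Since $\ell=O(\log N)$, Eq. (2) completes the proof. ∎

## A Proofs of Theorem 1, Lemma 1 and Proposition 1

We use the following minimax theorem (Fan, 1953). Let $X$ be compact and convex, and let $Y$ be convex. If $g(x,y)$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_yg=\sup_y\min_xg$.

*Proof of Theorem 1.* We have

$$\mathbb E_{T\sim Q}[\mathbf{Reg}_T]=\sum_{t\le n}\big(\Pr[T\ge t]f_t(x_t)-Q(t)\Phi(M_t)\big).$$

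Backward induction gives $V_Q=U_0(0)$, where $U_n=0$ and

$$U_{t-1}(M)=\min_x\sup_f\big\{\Pr[T\ge t]f(x)-Q(t)\Phi(M+\delta_f)+U_t(M+\delta_f)\big\}.$$

Replace $f$ by a distribution $p$ and exchange the minimum and the supremum. This gives

$$U_{t-1}(M)=\sup_p\big\{\Pr[T\ge t]\Phi(p)+\mathbb E_{f\sim p}[U_t(M+\delta_f)-Q(t)\Phi(M+\delta_f)]\big\}.$$

Unrolling the recursion proves the first claim.

Against $\mathcal A$, every algorithm has expected regret at least $B_T(\mathcal A)$ at time $T$, even one chosen for that $T$. This proves the second claim.

Finally, substituting $\lambda_T\propto Q(T)V(T)$ gives

$$\frac1{\rho_n}=\min_\lambda\sup_{\mathcal A}\sum_{T\le n}\lambda_T\frac{B_T(\mathcal A)}{V(T)},$$

where $\lambda$ ranges over distributions on $[n]$. Since $B_T$ is concave, the minimax theorem gives Eq. (2). ∎

*Proof of Lemma 1.* If $p=M_t/t$, then

$$\mathbb E_{f\sim p}[\Phi(M_t+\delta_f)]\le\Phi(M_t+p)=\Phi(M_t)+\Phi(p),$$

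which is (a). For (b), use $\Phi(M_s)\ge\Phi(M_t)+\Phi(M_s-M_t)$. Conditioned on the first $t$ rounds, the remaining rounds form an adversary that forces at most $V(s-t)$. Taking suprema over $\mathcal A$ gives the claims about $V$. ∎

*Proof of Proposition 1.* Rakhlin et al. (2010) proved that

$$V(m)\le2\sup\mathbb E\Big[\max_x\sum_{t\le m}\epsilon_tf_t(x)\Big].$$

Here the $\epsilon_t$ are independent uniform signs, and the supremum is over choices of $f_t\in\mathcal F$ as a function of $\epsilon_{1:t-1}$.

Split time into blocks of lengths $1,2,4,\dots$. On each block, take a nearly maximizing choice with fresh signs, and play $-\epsilon_tf_t$. Then $\Phi(p_t)=0$ on every round.

At time $T$, the last complete block has length $m\ge T/4$. The other rounds are independent of that block and have mean zero. Up to an arbitrarily small error, Jensen's inequality and Lemma 1 give $B_T\ge V(m)/2\ge V(T)/8$. Now apply Eq. (2). ∎

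## B Proof of Theorem 2

Fix $\varepsilon>0$. Let $\mathcal A_s$ satisfy $B_s(\mathcal A_s)\ge V(s)-\varepsilon$, and let it play $p_{t+1}=M_t/t$ for $t\ge s$. By Lemma 1,

$$B_T(\mathcal A_s)\ge\begin{cases}V(s)-\varepsilon&\text{if }T\ge s,\\ V(s)-\varepsilon-V(s-T)\ge-\varepsilon&\text{if }T<s.\end{cases}$$

Put $\lambda_s=1-V(s-1)/V(s)$, with $V(0)=0$, and let $\Lambda=\sum_{s\le n}\lambda_s$. The mixture with weights $\lambda_s/\Lambda$ satisfies, for every $T\le n$,

$$B_T\ge\frac1\Lambda\sum_{s\le T}\lambda_sV(s)-\varepsilon=\frac{V(T)}\Lambda-\varepsilon.$$

Letting $\varepsilon\to0$ in Eq. (2) gives $\rho_n\le\Lambda$. Since $1-x\le-\ln x$, we have $\Lambda\le1+\ln(V(n)/V(1))$. Subadditivity gives $V(n)\le nV(1)$. ∎

## C Proof of Theorem 3

Constants in this proof depend only on $\alpha$. Let $d_k=2^k$, and let $S=\prod_{k\ge1}[-1,1]^{d_k}$ with the product topology. For $k\ge1$, $i\in[d_k]$ and $y\in\{-1,1\}$, define a loss *of type $k$* by

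$$f_{k,i,y}(x)=d_k^{\alpha-1}(x_{k,i}-y)^2+\sum_{l\ne k}\frac{\|x_l\|_2^2}{l^2d_l}.$$

These functions are continuous and convex, with values in $[0,6]$. We call the first term the *data term* and the rest the *penalty*.

**A lower bound on $V$.** Choose $k$ with $T\le d_k\le2T$, and play $f_{k,t,y_t}$ with independent uniform signs $y_t$. Then $\Phi(p_t)=d_k^{\alpha-1}$ and $\Phi(M_T)=0$. Hence $V(T)\ge T^\alpha/2$.

**The regret of follow the leader.** The losses separate over coordinates. Each coordinate sees losses $w_t(x-y_t)^2$ with $y_t\in\{-1,0,1\}$. Follow the leader plays the weighted mean of the past targets, or $0$ if there are none.

Let $W_t=\sum_{s\le t}w_s$. When $w_t>0$, the optimal cumulative loss increases by $w_t(W_{t-1}/W_t)(x_t-y_t)^2$. So the regret increases by

$$\frac{w_t^2}{W_t}(x_t-y_t)^2\le\frac{4w_t^2}{W_t}.$$

The $j$th penalty on a coordinate of block $l$ thus contributes at most $4/(l^2d_lj)$. All penalties together contribute $O(1+\ln T)$.

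Now consider the $j$th data term on coordinate $(k,i)$. If $r$ earlier rounds had types other than $k$, it contributes at most

$$\frac{4d_k^{\alpha-1}}{j+r/(k^2d_k^\alpha)}.\tag{12}$$

Define $\psi_k(u)=4d_k^\alpha\log_2(1+u/d_k)$. We have $\sum_{j\le s}1/j\le\log_2(1+s)$. By concavity over the $d_k$ coordinates, any $u$ data terms of type $k$ contribute at most $\psi_k(u)$.

Similarly, $\sum_{j\le s}1/(j+\Lambda)\le\ln(1+s/\Lambda)$. So the bound becomes $\psi_k(u/\Lambda)$ if all these terms have $r/(k^2d_k^\alpha)\ge\Lambda$.

Write $\psi_k(u)=4u^\alpha g(u/d_k)$, where

$$g(x)=x^{-\alpha}\log_2(1+x)=O\big(\min\{x^{1-\alpha},x^{-\alpha/2}\}\big).$$

Summing this bound gives

$$\sum_k\psi_k(u)=O(u^\alpha),\qquad\sup_k\sum_{T\ge1}\frac{\psi_k(T)}{T^{1+\alpha}}=O(1).\tag{13}$$

In particular, $\mathbf{Reg}_T=O(T^\alpha)$ on every sequence, so $V(T)=\Theta(T^\alpha)$.

**Only one type remains hard.** Put $\eta=(1-\alpha)/4$, $\gamma=\eta(1-\alpha)$ and $m=\lceil n^{1-\eta}\rceil$. Fix a sequence of $n$ losses, and let $\kappa$ be a most frequent type in its first $m$ rounds. We divide the data terms of the other types into three groups.

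1. Those in the first $m$ rounds contribute $O(m^\alpha)$, by Eq. (13).
2. Later terms with $d_k\le n^{1+\eta}$ have $r\ge m/2$. Since $1-\eta-\alpha(1+\eta)>2\eta$, they satisfy $r/(k^2d_k^\alpha)\ge n^\eta$ for large $n$. They contribute at most $\sum_k\psi_k(n^{1-\eta})=O(n^{\alpha(1-\eta)})$.
3. Later terms with $d_k>n^{1+\eta}$ contribute at most $4n\cdot n^{(1+\eta)(\alpha-1)}=4n^{\alpha-\gamma}$, by Eq. (12).

Therefore, simultaneously for all $T\le n$,

$$\mathbf{Reg}_T\le\psi_\kappa(T)+O\big(n^{\alpha(1-\gamma)}\big).$$

Dividing by $T^{1+\alpha}$, summing over $n^{1-\gamma}\le T\le n$, and using Eq. (13) proves Eq. (3).

Take $Q(T)\propto T^{-1-\alpha}$ on this range. The sum of $V(T)T^{-1-\alpha}$ over the range is $\Omega(\log n)$, so $\rho_n=\Omega(\log n)$. Theorem 2 gives the matching upper bound. ∎

## D Proof of Theorem 4

The game is a weighted sum of two-action threshold games, a form familiar from the representation of scoring rules (Schervish, 1989).

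Let $K=N-1$, and let $L$ be a large integer. Constants may depend on $K$ but not on $L$. For $k\in[K]$, put $q_k=L^{-8k}$ and $w_k=L^{6k}$. Index both the actions $i$ and the loss vectors $z^y$ by $\{0,\dots,K\}$, and set

$$z^y_i=\sum_{k\le i}w_k\mathbf 1\{y<k\}+\sum_{k>i}w_kq_k.$$

Dividing by $\sum_kw_k$ puts these vectors in $[0,1]^N$ without changing $\rho_n$.

**Decomposition.** Under a measure $\mu$, moving from action $k-1$ to action $k$ changes the loss by $w_k\big(\mu(y<k)-q_k|\mu|\big)$. The bracket is nondecreasing in $k$. Hence

$$\Phi(\mu)=\sum_kw_k\min\{\mu(y<k),\,q_k|\mu|\}.$$

Fix an adversary. Let $r_k(t)$ count the rounds up to $t$ with $y<k$, and put $g_k(t)=q_kt-r_k(t)$ and $\pi_{k,t}=p_t(y<k)$. Then $B_T=\sum_kw_kb_k(T)$, where

$$b_k(T)=\mathbb E\Big[g_k(T)^+-\sum_{t\le T}(q_k-\pi_{k,t})^+\Big].$$

**One component.** We drop the index $k$ for the moment. Let $W_m=qm-\mathrm{Bin}(m,q)$ and $\phi_m(g)=\mathbb E(g+W_m)^+$. The function $\phi_m$ is nondecreasing and 1-Lipschitz. So for every $\pi\in[0,1]$,

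$$\pi\phi_m(g+q-1)+(1-\pi)\phi_m(g+q)-(q-\pi)^+\le\phi_{m+1}(g).$$

Iterating gives, for $s\le T$,

$$b(T)\le b(s)+\mathbb E\big[\phi_{T-s}(g(s))-g(s)^+\big].\tag{14}$$

Let $v(m)=\phi_m(0)=\frac12\mathbb E|W_m|$. This is nondecreasing in $m$ and at most $\min\{qm,\sqrt{qm}\}$. Taking $s=0$ in Eq. (14) shows $b(T)\le v(T)$. Since $\mathbb EW_m=0$ and $(x-c)^+\le x^2/(4c)$ for $c>0$, we also have

$$\phi_m(g)-g^+\le\min\Big\{v(m),\frac{qm}{4|g|}\Big\}.\tag{15}$$

**Incompatible horizons.** Put $s_k=4^{K-k}L^2/q_k$ and $T_k=Ls_k$. The central limit theorem gives $v_k(T_k)=\Theta(L^{3/2})$. Independent draws with $\Pr[y=k-1]=q_k$ and $\Pr[y=k]=1-q_k$ show that

$$V(T_k)\ge w_kv_k(T_k).$$

Let $E_k$ be the event $|g_k(s_k)|\le q_ks_k/2$. These events are disjoint. Indeed, if $E_k$ holds and $l>k$, then

$$r_l(s_l)\ge r_k(s_k)\ge\tfrac12q_ks_k\ge2q_ls_l,$$

which excludes $E_l$.

Apply Eqs. (14) and (15) with $s=s_k$ and $T=T_k$. We have $b_k(s_k)\le v_k(s_k)=O(L)$, and outside $E_k$ the bound in Eq. (15) is at most $L/2$. Thus

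$$b_k(T_k)\le\Pr[E_k]\,v_k(T_k)+O(L).$$

The other components are small at time $T_k$. For $l<k$,

$$w_lb_l(T_k)\le w_l\sqrt{q_lT_k}=O(w_kL^{-1/2}),$$

and for $l>k$,

$$w_lb_l(T_k)\le w_lq_lT_k=O(w_kL).$$

Every adversary therefore satisfies

$$\sum_{k=1}^K\frac{B_{T_k}}{V(T_k)}\le\sum_{k=1}^K\Pr[E_k]+O(L^{-1/2})\le1+O(L^{-1/2}).$$

Eq. (2) with $n=T_K$ gives $\rho_n\ge K/(1+O(L^{-1/2}))$. Taking $L$ large proves the theorem. ∎

## E Proofs of Lemma 2 and Lemma 3

*Proof of Lemma 2.* Divide all losses by $\tau_T$, and abbreviate $G=G(1)$, $R_b=R_b(1)$ and $R=R(1)$. Both $G$ and $R$ are at most $1/(8T)$.

We show that for every $p\in C_a$ and every $j$, the difference $X=z_a-z_j$ satisfies

$$p\big[e^{\min\{X,1\}}\big]\le1+26G+2R.\tag{16}$$

This is a truncated, approximate form of stochastic mixability (van Erven et al., 2015).

Let $u=2X^-/(1+2X^-)$, where $X^-=\max\{-X,0\}$. Pointwise,

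$$e^{\min\{X,1\}}-1\le(1-u)X+\min\{X^+,1\}^2-u^2/4.\tag{17}$$

For $X\ge0$, this follows from $e^x\le1+x+x^2$ on $[0,1]$. For $X<0$, we have $(1-u)X=-u/2$ and

$$1-e^X\ge\frac{|X|}{1+|X|}=\frac u{2-u}\ge\frac u2+\frac{u^2}4.$$

Define the measures $\mu=(1-u)p$, $\kappa=up$, and $\mu^i=\mu+2^{-i}\kappa$ for $i\ge0$. Then $\mu^0=p$ and $2^{-i}p\le\mu^i\le p$.

Starting from $b_0=a$, choose $b_i$ with $\mu^i\in C_{b_i}$, keeping $b_i=b_{i-1}$ whenever possible. The measures $\mu^i$ lie in order on a segment, and the cones are convex. So an abandoned action never returns, and the sequence ends at some $b_\infty$. By closedness, $\mu\in C_{b_\infty}$.

Let $D_i=z_{b_i}-z_{b_{i-1}}$. Since $\mu^{i-1}[D_i]\ge0$,

$$\mu[X]\le\mu[z_a-z_{b_\infty}]=-\sum_{i\ge1}\mu[D_i]\le\sum_{i\ge1}2^{1-i}\kappa[D_i].$$

Only indices where $b_i$ changes contribute, and these have distinct actions $b_i$. For such an index, use $D_i\le(Y_{b_i}-1)^++\min\{D_i^+,1\}$. Write $\|u\|^2=p[u^2]$. From $2^{-i}p\le\mu^i\in C_{b_i}$, $|\mu^i|\le1$ and Cauchy–Schwarz,

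$$2^{-i}\kappa[(Y_{b_i}-1)^+]\le R_{b_i},\qquad\kappa[\min\{D_i^+,1\}]\le\|u\|\sqrt{2^iG}.$$

Since $\sum_{i\ge1}2^{1-i/2}<5$, we obtain

$$\mu[X]\le2R+5\|u\|\sqrt G\le2R+25G+\|u\|^2/4.$$

Averaging Eq. (17) under $p$ now proves Eq. (16).

For any adversary, choose $a_t$ with $p_t\in C_{a_t}$, and put $X_t^j=Z_{t,a_t}-Z_{t,j}$. Then

$$B_T=\mathbb E\max_j\sum_tX_t^j\le TR+\ln\sum_j\mathbb E\exp\Big(\sum_t\min\{X_t^j,1\}\Big).$$

Applying Eq. (16) conditionally on each round bounds the right side by $\ln N+T(26G+3R)\le\ln N+4$. Take the supremum over adversaries and undo the scaling. ∎

*Proof of Lemma 3.* This is a variant of the truncated moment estimates of Klass (1980). Write $D_t=D(Z_t)$ and $\omega=\mathbb E(\sum_tD_t^2)^{1/2}$. We may assume $\omega>0$.

For independent uniform signs $\epsilon_t$, symmetrization gives $\mathbb E|\sum_t\epsilon_tD_t|\le2W$. Khinchin's inequality, $\mathbb E|\sum_t\epsilon_tc_t|\ge\|c\|_2/\sqrt2$ (Szarek, 1976), then gives $\omega\le2\sqrt2\,W$.

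With $0/0=0$, we have

$$\Big(\sum_tD_t^2\Big)^{1/2}\ge\sum_t\frac{D_t^2}{|D_t|+(\sum_{s\ne t}D_s^2)^{1/2}}.$$

Independence and Jensen's inequality imply $\omega\ge m\,q[D^2/(|D|+\omega)]$. Hence

$$m\,q\big[|D|\,\mathbf 1\{|D|>\omega\}\big]\le2\omega,\qquad m\,q\big[D^2\,\mathbf 1\{|D|\le\omega\}\big]\le2\omega^2.$$

Split $q[gD]$ over these two events, and apply Cauchy–Schwarz on the second. This gives

$$m\,q[gD]\le2\omega\|g\|_\infty+\sqrt2\,\omega\sqrt{m\,q[g^2]}\le6W\Big(\|g\|_\infty+\sqrt{m\,q[g^2]}\Big).\qquad∎$$
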